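# State Aggregation Learning from Fewer Transitions than States

Claude

*Autonomous unpublished manuscript*

## Abstract

State aggregation replaces a Markov chain on $p$ states by a small chain on meta-states. Existing guarantees for learning it from one trajectory require at least $p$ transitions, and usually $p$ times the mixing time or more. We show that the slow part of the dynamics is far cheaper. Once a trajectory of length $n$ exceeds the mixing time, it resolves all time scales between $p/n$ and $n$. A chain that relaxes in time $\tau$ can therefore be reduced from about $p/\tau+\tau$ transitions. This can be as few as $\sqrt p$, so that almost no state is ever observed.

The method replaces anchor states by *anchor paths*, which are short pieces of the trajectory itself. It requires the chain to spread quickly over a fixed fraction of its stationary mass, but needs neither low rank nor a balanced stationary distribution. For metastable soft aggregation models, we decode the hidden meta-states and estimate the reduced chain. We also estimate relaxation times of reversible chains and long-horizon value functions, with lower bounds that match up to logarithmic factors.

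## 1 Introduction

Model reduction is most needed when a system has too many states to list. A molecule or a queueing network may pass through a new configuration at almost every step, while its long-term behavior is governed by a few slowly changing variables. State aggregation aims to find these variables and the small Markov chain that they follow.

Duan, Ke and Wang [1] made this a statistical problem. They observe $n$ transitions of a chain with $p$ states, $r$ meta-states and mixing time $\tau_*$. Assuming that each meta-state has an anchor state, they recover the aggregation when $n=\widetilde\Omega(\tau_*p^{3/2}r)$. Related guarantees also require $n\gtrsim p$. The theory thus applies only after the system has been explored essentially state by state, and it treats slow mixing as a cost.

This paper shows that the slow variables can be learned long before that point, and that slow mixing is what makes this possible. The dependence on the size of the state space is $p/\tau$, where $\tau$ is the time scale of interest.

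When $n\ll p$, nothing can be learned about a typical individual state. We therefore let the aggregation map read the recent past of the process. A stretch of about $p/n$ steps is likely to cross the recorded trajectory, and a variable that changes more slowly than this takes nearly the same value on the two stretches that cross.

**Our contributions.** In this summary, the two parameters of Assumption 1 are constants, $n\le p$, and logarithmic factors are omitted.

1. We introduce anchor paths. They are taken from the data, so their existence is not an assumption. For every ergodic chain, the earliest anchor path that a stretch of trajectory meets predicts the slow functions on that stretch (Theorem 1).

2. From $n\gtrsim\tau_*+\sqrt p$ transitions, an unsupervised algorithm builds a bounded number of features. They represent every function that varies on time scale $\tau$ with squared error $p/(n\tau)$. The same features serve all time scales (Theorem 2).

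3. In a soft aggregation model whose meta-states persist for time $\tau$, we decode the current meta-state with error probability $p/(n\tau)$. We estimate the reduced chain at the parametric rate, up to a similarity close to the identity (Theorem 3).

4. For reversible chains that mix in time $O(\tau)$, estimating a relaxation time of order $\tau$ to relative error $\epsilon$ takes $p/\tau+\tau/\epsilon^2$ transitions, and this is optimal (Theorems 4 and 5).

5. For policy evaluation with horizon $\tau$, the minimax squared error is $(p/\tau+\tau)/n$ (Theorem 6).

**Connection to literature.** Estimating a transition matrix of rank $r$ takes order $pr$ samples [2, 3, 4]. Recent work removes the mixing time for unstructured chains, with a sample size proportional to the number of possible transitions [5]. With fixed transition probabilities between blocks, accurate clustering of the states requires $n/p\to\infty$ [6], and even detecting two hidden states takes order $p$ samples [7]. For general reversible chains, estimating the relaxation time $\tau$ takes order $p\tau$ steps [8]. The hard instances of [8] hide the slow mode in a single state, which Assumption 1 excludes. To our knowledge, ours are the first guarantees for learning a reduced model from one passive trajectory with $n\ll p$.

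The closest earlier ideas concern collisions. Expansion testers and clustering oracles use roughly $\sqrt p$ queries [9, 10], but they restart walks at chosen vertices and know the stationary distribution. Intersections of walks, weighted by known degrees, are used to estimate graph parameters in [11]. Our second moment calculation is of the kind found there and in [12]. In lopsided bipartite block models, the small side can be clustered while most of the large side is unseen [13]. This is an analogue of our phenomenon for independent data.

Our labeling rule is a form of min-wise hashing [14], with the first visit time as the hash value. Reducing a chain by recording its visits to landmarks is the idea of milestoning [15]; see [16] for an approximation theory with single states as landmarks. Once the features are available, we use standard devices: the variational principle [17], ratios of lagged moment matrices [18], and $k$-means rounding [19].

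## 2 Soft State Aggregation Model with Slow Dynamics

Let $X_0,\ldots,X_n$ be a trajectory of an ergodic chain on $\{1,\ldots,p\}$, with transition matrix $P$ and stationary distribution $\pi$. Put
$$\Delta(t)=\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV},\qquad \tau_*=\min\{t\ge1:\Delta(t)\le1/4\}.$$
We take $X_0\sim\pi$. For another initial state, discarding $7\tau_*$ steps gives this setting up to total variation $0.01$.

Performance is measured on an independent stationary copy $(Y_t)_{t\in\mathbb Z}$. The symbols $\mathbb E_Y$ and $\mathbb P_Y$ integrate over $Y$ with the data fixed. By the ergodic theorem, they also give long-run averages along the continuation of $X$.

The chain has a *soft state aggregation* with $r$ meta-states if $P=UV^\top$, where $U,V\in\mathbb R^{p\times r}$, and the rows of $U$ and the columns of $V$ are probability vectors. The meta-state $Z_t$ is drawn from row $X_t$ of $U$, and $X_{t+1}$ is drawn from column $Z_t$ of $V$. Then $(Z_t)$ is the *reduced chain*. Its transition matrix is $K=V^\top U$ and its stationary distribution is $\bar\pi=U^\top\pi$. Most of our results need only one consequence of this model.

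**Assumption 1 (Local equilibrium).** There are an integer $\ell\ge1$ and a number $M$ such that $P^\ell(x,y)\le M\pi(y)$ for all $x,y$.

A soft aggregation satisfies this with $\ell=1$ and $M=1/\min_j\bar\pi_j$, because $P(x,y)\le\max_jV_{yj}$ and $\pi=V\bar\pi$. The regularity conditions of [1] imply $M=O(r)$. Chains of full rank are also covered. For example, a lazy chain in which all sets of mass $O(1/M)$ have conductance bounded below satisfies it with $\ell=O(\log(1/\pi_{\min}))$ [21]. The assumption does not limit how rarely the chain moves between large regions.

**Definition 1 (Slow function).** A map $f$ from the states to a Euclidean space is *$\tau$-slow* if $\|f(x)\|\le1$ and $\|Pf(x)-f(x)\|\le1/\tau$ for all $x$.

This covers the usual targets of model reduction.

- If $K_{jj}\ge1-1/\tau$ for all $j$, the aggregation map $x\mapsto U_{x\cdot}$ is $\tau/2$-slow, since $PU-U=U(K-I)$.
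- An eigenfunction with $|1-\lambda|\le1/\tau$ is $\tau$-slow after scaling.
- The expected average of a $[0,1]$-valued reward over the next $\tau$ steps is $\tau$-slow.

**Definition 2 (Anchor path).** Fix integers $w$ and $k$ with $kw\le n$. A *window* is a sequence of $w$ consecutive states of a trajectory. For $1\le a\le k$, the $a$-th *anchor path* is $(X_{(a-1)w},\ldots,X_{aw-1})$. The *raw label* of a window is the smallest $a$ such that the window shares a state with the $a$-th anchor path. It is $0$ if there is no such $a$.

## 3 An Unsupervised Algorithm Based on Anchor Paths

When $n\ll p$ and $\pi$ is flat, most observed transitions join two states that are seen only once. Each is an isolated entry of the transition count matrix, so decomposing that matrix does not help. We decompose a count matrix of labels instead.

*Insight 1: A state is usually new, but a window is not.*

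A window and the anchor paths have $kw^2$ opportunities to coincide, each of probability at least $1/p$. About $k=p/w^2$ anchor paths should therefore label most windows. The data contain $n/w$ windows, so labels recur many times as soon as $w\gg p/n$.

*Insight 2: The earliest anchor path is a reliable one.*

Some anchor paths contain a change of meta-state, and a selection rule could favor exactly those. The earliest intersection is a stopping time for $X$, so what follows it is an ordinary run of the chain. This controls the selection bias without any knowledge of $\pi$.

*Insight 3: A crude spectral estimate suffices.*

A slow function has small energy on the empirical graph of labels. It is therefore close to the leading eigenspace of that graph, however noisy the graph is. Concentration is needed only to bound the dimension of the eigenspace and to compare norms. Constant accuracy is enough for both.

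For simplicity let $8$ divide $n$. Put $m=\lfloor n/(32w)\rfloor$ and $L=\lceil\log_2n\rceil$. The *sampling times* of the $j$-th quarter of the data are $(j-1)n/4+4wi-2w$, for $1\le i\le m$.

> **Algorithm 1. Learning slow features.**
>
> **Input:** trajectory $X$, window length $w$, number of anchor paths $k\le n/(4w)$, threshold $\rho$.
>
> 1. *Record the anchor paths.* For each state in $X_0,\ldots,X_{kw-1}$, store the first anchor path that contains it.
> 2. *Remove rare labels.* Consider the $m$ windows ending at the sampling times of the second quarter. Let $\mathcal A$ be the set of nonzero raw labels that occur at least $\rho m$ times among them. The *label* of a window is its raw label if this lies in $\mathcal A$, and $0$ otherwise. Write $A_t$ for the label of the window of $X$ ending at time $t$.
> 3. *Decompose.* Let $\widehat F_{ab}$, for $a,b\in\mathcal A$, be the fraction of sampling times $t$ of the third quarter with $(A_t,A_{t+2w})=(a,b)$. Put $N=(\widehat F+\widehat F^\top)/2$ and $\nu=N\mathbf 1$. Let $\varphi_1,\ldots,\varphi_d$ be the eigenvectors of $\mathrm{diag}(\nu)^{-1}N$ with eigenvalue at least $1/2$, orthonormal in $\ell^2(\nu)$. Set $\varphi=(\varphi_1,\ldots,\varphi_d)^\top$ and $\varphi(0)=0$.
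> 4. *Look back.* Let $A_t^\star$ be the first nonzero label among $A_t,A_{t-2w},\ldots,A_{t-2(L-1)w}$, or $0$ if there is none.
>
> **Output:** the rule that assigns the feature vector $\varphi(A_t^\star)\in\mathbb R^d$ to time $t$.

The rule applies to any trajectory. We write $B_t$ and $B_t^\star$ for its labels on $Y$.

**Remark** *(Computation).* The algorithm makes $O(n)$ dictionary operations and decomposes one sparse matrix of size at most $k$. It uses the states only through tests of equality.

## 4 Main Statistical Results

Except in the first part of Theorem 1 and in the lower bounds, we impose Assumption 1 and
$$n\ge C_3M^4(\tau_*+\ell\sqrt p)\log^2n.\tag{1}$$
We run Algorithm 1 with
$$w=\ell\Big\lceil C_2M^2\Big(1+\frac{p\ell}n\Big)\log n\Big\rceil,\qquad k=\Big\lfloor\frac{n}{C_1Mw\log n}\Big\rfloor,\qquad\rho=\frac1{16Mk}.\tag{2}$$
Here $C_1,C_2,C_3$ are absolute constants, each large in terms of the preceding ones. These choices involve neither $\pi$ nor $\tau_*$. The letters $c,C$ denote other absolute constants. The basic error level is
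$$\varepsilon_\tau=\frac{Mw\log^2n}{\tau}.$$
For bounded $\ell,M$ and $n\le p$, it is $O\big(p\log^3n/(n\tau)\big)$.

### 4.1 Approximation bounds for slow functions

The first result holds for arbitrary $w$ and $k$ with $kw\le n$.

**Theorem 1 (Anchor paths).** *Let $a$ be the raw label of $(Y_1,\ldots,Y_w)$. For every ergodic chain and every $\tau$-slow $f$ with $\tau\ge w$,*
$$\mathbb E\Big[\max_{1\le s\le w}\|f(Y_s)-f(X_{aw})\|^2;\ a\ne0\Big]\le C\,\frac w\tau\log\frac{e\tau}w.$$
*If Assumption 1 holds and $\ell$ divides $w$, then*
$$\mathbb P(a=0)\le\frac{p\ell^2}{kw^2}+\frac{M(3\ell+4\tau_*)}{kw}.$$

**Theorem 2 (One representation for all time scales).** *There is an event $\mathcal G$ of probability at least $0.99$ on which $d\le\min\{25M,\operatorname{rank}P\}$, such that for every $\tau\le n$ and every $\tau$-slow $f$,*
$$\mathbb E\Big[\min_\Theta\ \mathbb E_Y\|f(Y_0)-\Theta\varphi(B_0^\star)\|^2;\ \mathcal G\Big]\le C\varepsilon_\tau .$$
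*The minimum is over matrices $\Theta$.*

### 4.2 Statistical guarantees for the reduced dynamics

First consider a soft aggregation, which need not be reversible. Cluster the points $\varphi(a)$, $a\in\mathcal A$, with weights $\nu_a$ into $d$ groups, using any constant-factor approximation to $k$-means. Let $\hat z(a)$ be the group of $a$, and put $\hat z(0)=1$.

With $h=2Lw$, let $J_t$ be the empirical joint distribution of $\big(\hat z(A_s^\star),\hat z(A_{s+t+h}^\star)\big)$ over $3n/4+h\le s\le7n/8$. Our estimate of $K^t$ is $J_0^{-1}J_t$. Write $Z'_t$ for the meta-states of $Y$.

**Theorem 3 (Meta-states and the reduced chain).** *Suppose $P=UV^\top$, with $\bar\pi_j\ge1/M$ and $K_{jj}\ge1-1/\tau$ for all $j$. Suppose $\tau\le n$ and $M^3\varepsilon_\tau\le c$, and fix $t\le n/16$. With probability at least $0.9$, we have $d=r$ and, after renaming the groups,*
$$\mathbb P_Y\big(\hat z(B_0^\star)\ne Z_0'\big)\le CM\varepsilon_\tau,\qquad \big\|J_0^{-1}J_t-R^{-1}K^tR\big\|\le CM^{3/2}\sqrt{\frac{t+h}n},$$
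*where $R$ does not depend on $t$ and satisfies $\|R-I\|\le CM^2\varepsilon_\tau$.*

Next consider a reversible chain of any rank, with eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$. No separation between eigenvalues is assumed. Fix an integer $\tau$ and an accuracy $\epsilon$, and put
$$q(\lambda)=\Big(\frac{\lambda+\lambda^2}2\Big)^{2\tau},\qquad q(\lambda)^i=\sum_tc_{i,t}\lambda^t\quad(i=1,2).$$
Let $\widehat S_i$ be the symmetric part of the average of
$$\sum_tc_{i,t}\,\varphi(A_s)\varphi(A_{s+t+w-1})^\top$$
over the times $s=3n/4+2w+11\tau j$, $0\le j<\lfloor n/(44\tau)\rfloor$. Let $\hat q_1\ge\cdots\ge\hat q_d$ be the generalized eigenvalues of the pair $(\widehat S_2-\epsilon I,\widehat S_1+\epsilon I)$, clipped to $[0,1]$. Define $\hat\lambda_j\in[0,1]$ by $q(\hat\lambda_j)=\hat q_j$.

**Theorem 4 (Slow spectrum).** *Suppose $P$ is reversible, $\epsilon\le c$, $M\varepsilon_\tau\le c$ and $n\ge CM^4(\tau+\tau_*)/\epsilon^2$. With probability at least $0.9$:*

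*(a) $\hat\lambda_j\le\max\{\lambda_j,1/2\}$ for all $j\le d$;*

*(b) if $\lambda_j\ge1-1/\tau$, then $j\le d$ and $|\hat\lambda_j-\lambda_j|\le C\epsilon/\tau$.*

Thus no slow mode is invented, and each relaxation time $1/(1-\lambda_j)$ in $[\tau,2\tau]$ is found to relative error $O(\epsilon)$.

For the converse, let $p$ be even and $\tau\ge2$. Write the states as $(i,u)$ with $i\le p/2$ and $u=\pm1$. Let $\mathcal C(p,\tau)$ consist of the chains
$$P\big((i,u),(j,v)\big)=\frac{1+\lambda\,u\sigma_i\,v\sigma_j}p,\qquad\sigma\in\{\pm1\}^{p/2},\quad\frac1{1-\lambda}\in[\tau,2\tau].$$
They are reversible hard aggregations with meta-state $u\sigma_i$. They have $\ell=1$, $M=2$ and $\tau_*=O(\tau)$.

**Theorem 5 (Lower bound).** *If $n+1\le p/(100\tau)$ and $\sigma$ is uniformly random, the trajectory is within total variation $0.08$ of an independent uniform sequence. Any estimator of $1/(1-\lambda)$ that has relative error at most $\epsilon\le1/4$ with probability $0.9$ throughout $\mathcal C(p,\tau)$ needs*
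$$n\ge c\Big(\frac p\tau+\frac\tau{\epsilon^2}\Big).$$

To compare these results with earlier ones, take bounded $\ell,M$, $\tau_*=O(\tau)$ and $\tau\ge C\log^3n$. Since $2\sqrt p\le p/\tau+\tau$, Theorems 4 and 5 give the sample complexity $\widetilde\Theta(p/\tau+\tau/\epsilon^2)$. Below $p/\tau$ transitions, the meta-states can be undetectable. A polylogarithmic factor above that point, the relaxation time is estimated at the rate available when the meta-states are observed directly. At $\tau=\sqrt p$, the sample size condition of [1] is of order $p^2$, and estimating the transition matrix takes at least order $p$ transitions. The reduced dynamics need $\widetilde O(\sqrt p)$.

We do not estimate $U$ or $V$ at individual states, most of which are never seen. We have not optimized the logarithms or the powers of $M$.

## 5 Application to Reinforcement Learning

Let $P$ be the chain induced by a fixed policy. An unknown reward function $\mathsf r$ with values in $[0,1]$ is observed along $X$. The task is to predict the value
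$$v(Y_0),\qquad v=\frac1\tau\sum_{t=1}^\tau P^t\mathsf r,$$
from the recent states of $Y$. Cheikhi and Russo [20] show asymptotically how crossings between trajectories help value estimation. Our result applies before most states have been visited once.

Let $\hat\theta$ be the least squares coefficient of the returns $\tau^{-1}\sum_{t=1}^\tau\mathsf r(X_{s+t})$ on $\varphi(A_s)$, where $s$ runs over the sampling times of the fourth quarter.

**Theorem 6 (Policy evaluation).** *Let $\tau$ be an integer.*

*(a) If $w\le\tau\le n/8$, then with probability at least $0.9$,*
$$\mathbb E_Y\big(\hat\theta^\top\varphi(B_0^\star)-v(Y_0)\big)^2\le CM\varepsilon_\tau+\frac{CM^2\tau\log n}n.$$

*(b) Let $2\le\tau\le n\le p/16$. Suppose a predictor uses $X$, its rewards, and $Y_{-n+1},\ldots,Y_0$. If its mean squared error under $\mathbb E_Y$ is at most $\varepsilon$ with probability $0.9$, for every reward and every chain in $\mathcal C(p,\tau)$, then*
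$$\varepsilon\ge c\min\Big\{1,\frac{p/\tau+\tau}n\Big\}.$$

For bounded $\ell,M$, the two bounds agree up to logarithms. In particular, lengthening the horizon makes the problem easier until $\tau$ reaches $\sqrt p$.

# Appendices

## A Preliminaries

**Notations.** Unmarked matrix norms are operator norms, and $\|g\|_\nu^2=\sum_a\nu_a\|g(a)\|^2$. Put $\kappa_t(x,y)=P^t(x,y)/\pi(y)$.

For $a\ge1$, let $\mu_a$ be the $\mathbb P_Y$-probability that a window has raw label $a$. Let $\mu_0=\mathbb P_Y(B_0=0)$. Norms $\|\cdot\|_\mu$ are taken over $\mathcal A$. For a function $g$ of the labels, put
$$\mathcal R_f(g)=\mathbb E_Y\Big[\max_{-w<s\le0}\|f(Y_s)-g(B_0)\|^2;\ B_0\ne0\Big].$$

**Assumptions.** Assumption 1 implies $\kappa_t\le M$ for all $t\ge\ell$. The standard bound $\Delta(j\tau_*)\le2^{-j}$ and monotonicity give
$$\sum_{j\ge1}\Delta(jb)\le2\tau_*/b\qquad(b\ge1).\tag{A.1}$$
By (1), $p\ell/n\le\sqrt p$. Hence (2) gives
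$$M^2(w+\tau_*)\log n\le\frac{5C_2}{C_3}n,\qquad kw\ge\frac n{2C_1M\log n},\qquad m\ge\frac n{64w}.\tag{A.2}$$

**Preliminary lemmas.** The following are proved in Appendix E.

**Lemma A.1 (Domination).** *Given $X_0,\ldots,X_t$, the law of $(X_s)_{s\ge t+\ell}$ is at most $M$ times the stationary law.*

**Lemma A.2 (Oscillation).** *If $f$ is $\tau$-slow, then $\mathbb E\max_{0\le s,s'\le u}\|f(Y_s)-f(Y_{s'})\|^2\le66u/\tau$.*

**Lemma A.3 (Sampling).** *Let $o_i=o_1+(i-1)b$, with $b>w$ and $o_1\ge n/4$. For $1\le i\le m'$, call $(X_{o_i+w+1},\ldots,X_{o_{i+1}})$ the $i$-th frame.*

*(a) Let $H$ be a matrix-valued function of a frame, chosen using $X_0,\ldots,X_{o_1}$. Write $H_i$ for its value on frame $i$, and $H(Y)$ for its value on $(Y_1,\ldots,Y_{b-w})$. Then*
$$\frac1{m'}\sum_i\mathbb E[H_i\mid X_0,\ldots,X_{o_i}]=\mathbb E_Y[\bar\kappa(Y_1)H(Y)],$$
*where $\bar\kappa$ does not depend on $H$, and $\zeta=\|\bar\kappa-1\|_\infty$ satisfies $\mathbb E\zeta^2\le M^2(b+4\tau_*)/(m'b)$.*

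*(b) Take $b=4w$ and $m'=m$. Let a rule chosen using $X_0,\ldots,X_{o_1}$ map each frame to a pair in $\{0,\ldots,k\}^2$. Let $\Gamma$ and $\widehat\Gamma$ be the stationary and empirical laws of the pair, with row and column $0$ deleted. Suppose the $a$-th row and column sums of $\Gamma$ are at most $\mu_a$. With $D=\mathrm{diag}(\max\{\mu_a,\rho/2\})$,*
$$\mathbb P\big(\|D^{-1/2}(\widehat\Gamma-\Gamma)D^{-1/2}\|\le0.02\big)\ge0.999.$$

## B Proof of Approximation Bounds

### B.1 Anchor paths (Theorem 1)

Let $T$ be the first time $X$ visits $\{Y_1,\ldots,Y_w\}$. Then $a\ne0$ means $T<kw$. In that case $aw-T$ is a function of $T$ with values in $\{1,\ldots,w\}$. Put
$$\omega(x)=\max_{u\le w}\mathbb E\big[\|f(X_u)-f(x)\|^2\mid X_0=x\big].$$
Given $Y$, the time $T$ is a stopping time for $X$. The strong Markov property yields
$$\mathbb E\big[\|f(X_{aw})-f(X_T)\|^2;\ a\ne0\big]\le\mathbb E\max_{1\le s\le w}\omega(Y_s).$$

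Let $\Omega\le4$ be the squared diameter of $\{f(Y_1),\ldots,f(Y_{2w})\}$. Lemma A.2 gives $\mathbb E\Omega\le132w/\tau$. For $s\le w$, we have $\omega(Y_s)\le\mathbb E[\Omega\mid Y_1,\ldots,Y_s]$, and the right side is a martingale in $s$. By Doob's maximal inequality,
$$\mathbb E\max_{s\le w}\omega(Y_s)\le\frac w\tau+\int_{w/\tau}^4\frac{132w}{\tau z}\,dz.$$
The first claim follows from $\|f(Y_s)-f(X_{aw})\|^2\le2\Omega+2\|f(X_T)-f(X_{aw})\|^2$.

For the second claim, put $w'=w/\ell$, $n'=kw'$ and
$$W=\frac1{w'n'}\sum_{s=1}^{w'}\sum_{t=0}^{n'-1}\frac{\mathbf 1\{Y_{s\ell}=X_{t\ell}\}}{\pi(Y_{s\ell})}.$$
Then $\mathbb EW=1$, and $W=0$ when $a=0$. The second moment is the average over $s,s',t,t'$ of
$$\sum_{x,y}\frac{\mathbb P(Y_{s\ell}=x,Y_{s'\ell}=y)\,\mathbb P(X_{t\ell}=x,X_{t'\ell}=y)}{\pi(x)\pi(y)}.$$
This equals $p$ if $s=s'$ and $t=t'$. It is at most $M$ if $s\ne s'$ and $t=t'$. If $|t-t'|=j\ge1$, it is at most $\max\kappa_{j\ell}\le1+M\Delta((j-1)\ell)$, because
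$$\kappa_{u+\ell}(x,y)-1=\sum_z\big(P^u(x,z)-\pi(z)\big)\kappa_\ell(z,y).$$
By Chebyshev's inequality and (A.1),
$$\mathbb P(a=0)\le\operatorname{Var}W\le\frac p{w'n'}+\frac M{n'}+\frac{2M}{n'}\Big(1+\frac{2\tau_*}\ell\Big).\qquad\square$$

### B.2 The good event

**Lemma B.1.** *There is an event $\mathcal G$ of probability at least $0.99$, determined by the first three quarters of the data, on which*
$$\mu_0\le\frac1{4M},\qquad d\le\min\{25M,\operatorname{rank}P\},$$
*and every $a\in\mathcal A$ satisfies $\mu_a\ge\rho/2$ and $\mu_a/2\le\nu_a\le2\mu_a$.*

*Proof.* By Theorem 1, (1), (2) and (A.2), the raw label is $0$ with probability at most
$$\frac{2C_1}{C_2M}+\frac{8C_1}{C_3M}\le\frac{10^{-4}}M.$$
With probability $0.999$, its $\mathbb P_Y$-probability of being $0$ is therefore at most $1/(8M)$.

Apply Lemma A.3(b) in the second quarter to the pair consisting of the raw label twice. It shows that $\mu_a\ge\rho/2$ for $a\in\mathcal A$, and $\mu_a\le2\rho$ for the removed labels. Hence $\mu_0\le1/(8M)+2\rho k=1/(4M)$.

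Let $F_{ab}=\mathbb P_Y(B_0=a,B_{2w}=b)$. Lemma A.1 gives $F_{ab}\le M\mu_a\mu_b$, including when a label is $0$. Restrict $F$ to $\mathcal A\times\mathcal A$. Its $a$-th row and column sums then lie in $[\frac34\mu_a,\mu_a]$.

In the third quarter, write $(A,A')=(A_t,A_{t+2w})$. Apply Lemma A.3(b) to the three pairs
$$(A,A'),\qquad(A,A)\mathbf 1\{A'\ne0\},\qquad(A',A')\mathbf 1\{A\ne0\}.$$
The last two give $0.73\mu_a\le\nu_a\le1.02\mu_a$. The first gives $|g^\top(N-F)g|\le0.02\|g\|_\mu^2$ for all $g$.

Every $g$ in the span of $\varphi_1,\ldots,\varphi_d$ has $g^\top Ng\ge\frac12\|g\|_\nu^2\ge\frac14\|g\|_\mu^2$. Hence
$$g^\top Fg\ge\tfrac15\|g\|_\mu^2.\tag{B.1}$$
The symmetric part of the matrix $(F_{ab}/\sqrt{\mu_a\mu_b})$ thus has $d$ eigenvalues of at least $1/5$. Its squared Frobenius norm is at most $\sum F_{ab}^2/(\mu_a\mu_b)\le M$, so $d\le25M$.

Finally, (B.1) shows that $F$ is injective on this span. By the Markov property, $F$ factors through $P$. So $d\le\operatorname{rank}P$. $\square$

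### B.3 From labels to features (Theorem 2)

**Lemma B.2.** *Let $f$ be $\tau$-slow, with $w\le\tau\le n$. There is a matrix $\Theta$, determined by $f$ and the first three quarters, such that*
$$\mathbb E[\mathcal R_f(\Theta\varphi);\mathcal G]\le CM\frac w\tau\log n.$$

*Proof.* Put $g(a)=f(X_{aw})$. Theorem 1 gives $\mathbb E\mathcal R_f(g)\le C(w/\tau)\log n$. Let $\mathcal E=\sum_{a,b}N_{ab}\|g(a)-g(b)\|^2$. Compare $g(B_0)$ and $g(B_{2w})$ through $f(Y_0)$ and $f(Y_{2w})$. Lemmas A.1 and A.2 give
$$\mathbb E\mathcal E\le3M\big(2\,\mathbb E\mathcal R_f(g)+132w/\tau\big).$$

Let $\Theta\varphi$ be the coordinatewise projection of $g$ onto the feature span in $\ell^2(\nu)$. The eigenvalues of $\mathrm{diag}(\nu)^{-1}N$ are at most $1$, and the discarded ones are below $1/2$. Therefore
$$\tfrac12\mathcal E=\big\langle g,(I-\mathrm{diag}(\nu)^{-1}N)g\big\rangle_\nu\ge\tfrac12\|g-\Theta\varphi\|_\nu^2.$$
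On $\mathcal G$, it follows that
$$\mathcal R_f(\Theta\varphi)\le2\mathcal R_f(g)+2\|g-\Theta\varphi\|_\mu^2\le2\mathcal R_f(g)+4\mathcal E.\qquad\square$$

On $\mathcal G$, repeated use of Lemma A.1 gives
$$\mathbb P_Y(B_0^\star=0)\le(M\mu_0)^L\le n^{-2}.\tag{B.2}$$
If $B_0^\star\ne0$, it equals $B_{-2jw}$ for some $j<L$. Comparing through $f(Y_{-2jw})$ and using Lemma A.2 gives, for every $g$ with $g(0)=0$,
$$\mathbb E_Y\|f(Y_0)-g(B_0^\star)\|^2\le n^{-2}+2L\,\mathcal R_f(g)+CLw/\tau.\tag{B.3}$$
Together with Lemma B.2, this proves Theorem 2 for $\tau\ge w$. For $\tau<w$, take $\Theta=0$. $\square$

## C Proof of Statistical Guarantees

We work on $\mathcal G$. Bounds in expectation are converted by Markov's inequality at level $0.01$. Each proof does this at most six times.

### C.1 Meta-states and the reduced chain (Theorem 3)

*Decoding.* Let $f(x)=U_{x\cdot}$, and let $e_j$ denote the coordinate vectors. Since $f(Y_0)=\mathbb E[e_{Z'_0}\mid Y_0,Z'_{-1}]$,
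$$\mathbb E\|e_{Z_0'}-f(Y_0)\|^2\le\mathbb E\|e_{Z_0'}-e_{Z'_{-1}}\|^2\le2/\tau.$$
Lemma B.2 therefore provides $g=\Theta\varphi$ with
$$\beta:=\mathbb E_Y\big[\|e_{Z_0'}-g(B_0)\|^2;\ B_0\ne0\big]\le C\varepsilon_\tau/\log n.$$
Let $e_{z(a)}$ be a coordinate vector nearest to $g(a)$. Then
$$\mathbb P_Y\big(z(B_0)\ne Z_0',\,B_0\ne0\big)\le2\beta,\qquad\|e_z-g\|_\nu^2\le2\beta.$$
The class masses $\gamma_j=\nu\{a:z(a)=j\}$ satisfy
$$1\ge\gamma_j\ge\tfrac12(1/M-\mu_0-2\beta)\ge1/(4M).$$

The functions $u_j=\gamma_j^{-1/2}\mathbf 1\{z=j\}$ are orthonormal in $\ell^2(\nu)$. Their squared distances to the feature span sum to at most $8M\beta<1$. This sum is at least $r-d$, and $d\le r$, so $d=r$. Applying $1-\cos\theta\le\sin^2\theta$ to the principal angles between the two spans gives an orthogonal $O$ with $\|\varphi-Ou\|_\nu^2\le16M\beta$.

The function $Ou$ takes $r$ values, at mutual distances at least $\sqrt2$. Let $\hat c(a)$ be the center assigned to $a$ by approximate $k$-means. Its cost is $O(M\beta)$, so $\|\hat c-Ou\|_\nu^2\le CM\beta$.

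Call $a$ bad if $\|\hat c(a)-Ou(a)\|\ge1/\sqrt2$. Bad labels have $\nu$-mass at most $CM\beta<1/(4M)$, so every class contains a label that is not bad. The $r$ disjoint open balls of radius $1/\sqrt2$ around the values of $Ou$ therefore contain exactly one center each. After renaming, $\hat z=z$ except on bad labels.

A union bound over the $L$ windows and the changes of meta-state, together with (B.2), gives
$$\delta:=\mathbb P_Y\big(\hat z(B_0^\star)\ne Z_0'\big)\le n^{-2}+CLM\beta+h/\tau\le CM\varepsilon_\tau.$$

*The reduced chain.* Put $R_{jl}=\mathbb P_Y(\hat z(B_h^\star)=l\mid Z_0'=j)$. Then
$$\|R-I\|\le2\sum_j(1-R_{jj})\le2M(\delta+h/\tau)\le CM^2\varepsilon_\tau.$$
Write $\widehat Z_s=\hat z(A_s^\star)$. Let $\Lambda$ be the average of $e_{\widehat Z_s}e_{Z_s}^\top$ over the times used in $J_t$. There are at least $n/16$ of them.

With the decoder fixed, $\widehat Z_{s+t+h}$ depends only on states after time $s+t$. Its conditional law given $(X,Z)$ up to time $s$ is thus $e_{Z_s}^\top K^tR$. Hence
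$$J_t=\Lambda K^tR+E_t,$$
where $E_t$ is an average of terms of bounded Frobenius norm that are orthogonal in expectation when their times differ by at least $t+h$. So $\mathbb E\|E_t\|_F^2\le C(t+h)/n$, and likewise for $t=0$.

By Lemma A.1, the expected fraction of these times with $\widehat Z_s\ne Z_s$ is at most $M\delta$. Also $\|K^u(j,\cdot)-\bar\pi\|_{\rm TV}\le\Delta(u-1)$. Summing covariances shows that the empirical distribution of $Z_s$ has mean squared distance at most $C\tau_*/n$ from $\bar\pi$.

By (A.2) and $M^3\varepsilon_\tau\le c$, we obtain
$$\|\Lambda-\mathrm{diag}(\bar\pi)\|\le\frac1{4M},\qquad\|E_0\|\le\frac1{8M},\qquad\|R-I\|\le\frac12.$$
These imply $\|J_0^{-1}\|\le4M$. The claim follows from $\|K^t\|\le\sqrt r\le\sqrt M$ and
$$J_0^{-1}J_t-R^{-1}K^tR=J_0^{-1}\big(E_t-E_0R^{-1}K^tR\big).\qquad\square$$

### C.2 Slow spectrum (Theorem 4)

Define $G:\mathbb R^d\to L^2(\pi)$ by $Gv(x)=\mathbb E_Y[v^\top\varphi(B_0)\mid Y_0=x]$. Lemma B.1 gives $\|G\|^2\le2$.

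A label depends only on the set of states in its window. By reversibility, replacing $B_0$ by $B_{w-1}$ defines the same $G$. The Markov property then gives
$$\mathbb E_Y[\varphi(B_0)\varphi(B_{t+w-1})^\top]=G^*P^tG.$$
Thus $\widehat S_i$ estimates $S_i=G^*Q^iG$, where $Q=q(P)\succeq0$.

*Sampling error.* Apply Lemma A.3(a) with $b=11\tau$ to the matrix $H$ averaged in $\widehat S_i$. The coefficients $c_{i,t}$ form a probability distribution on $[2\tau,8\tau]$. By Cauchy–Schwarz, the average of the conditional means differs from $S_i$ by at most $2\zeta$.

Lemma A.1 gives $\mathbb E_Y\|H(Y)\|_F^2\le M(2d)^2$. A second use of that lemma bounds the mean squared Frobenius norm of the martingale remainder by $CM^4\tau/n$. By the hypothesis on $n$, we may assume $\|\widehat S_i-S_i\|<\epsilon$ for $i=1,2$.

*Upper bound.* Let $q_j$ be the $j$-th largest eigenvalue of $Q$. We have $\widehat S_2-\epsilon I\prec S_2$ and $\widehat S_1+\epsilon I\succ S_1$. If $\hat q_j>0$, there is therefore a $j$-dimensional space on which
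$$\langle Gv,Q^2Gv\rangle>\hat q_j\langle Gv,QGv\rangle\qquad(v\ne0).$$
The map $v\mapsto Q^{1/2}Gv$ is injective there, so the min–max principle gives $\hat q_j\le q_j$. The polynomial $q$ increases on $[0,1]$ and is at most $8^{-2\tau}<q(1/2)$ on $[-1,0]$. This proves (a).

*The features detect all slow modes.* Put $\tau_0=\tau/\log n$, so that $\tau_0\ge4w$. Let $\psi_j$ be orthonormal eigenfunctions of $P$. Let $\Psi$ list those with $\lambda_j\ge1-1/\tau_0$, and let $\Pi$ project onto their span $\mathcal S$. Then
$$\|\Psi(x)\|^2\le2\sum_j\lambda_j^{2\ell}\psi_j(x)^2=2\kappa_{2\ell}(x,x)\le2M,$$
so $\Psi/\sqrt{2M}$ is $\tau_0$-slow. Lemma B.2 provides $\Theta$ with $\mathcal R_\Psi(\Theta\varphi)\le CM\varepsilon_\tau\le1/16$.

For a unit vector $f=u^\top\Psi$ in $\mathcal S$, put $v=\Theta^\top u$. The variable $v^\top\varphi(B_0)$ is within $L^2$ distance $1/4$ of $f(Y_0)\mathbf 1\{B_0\ne0\}$. Therefore
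$$\langle Gv,f\rangle\ge1-2M\mu_0-\tfrac14\ge\tfrac14,\qquad\|v\|^2\le2\|v^\top\varphi\|_\mu^2\le4.$$
Hence $\|G^*f\|\ge1/8$. So $\Pi G:\mathbb R^d\to\mathcal S$ has a right inverse of norm at most $8$, and in particular $d\ge\dim\mathcal S$.

*Lower bound.* Suppose $\lambda_j\ge1-1/\tau$. Then $q_j=q(\lambda_j)\ge4^{-4}$. On $\mathcal S^\perp$, the norm of $Q$ is at most $n^{-2}\le\epsilon$.

For a unit $f\in\operatorname{span}(\psi_1,\ldots,\psi_j)$, let $v$ be its image under the right inverse. Then
$$v^\top(\widehat S_2-\epsilon I)v\ge q_j\langle f,Qf\rangle-C\epsilon,\qquad v^\top(\widehat S_1+\epsilon I)v\le\langle f,Qf\rangle+C\epsilon.$$
Since $\langle f,Qf\rangle\ge4^{-4}$, min–max gives $\hat q_j\ge q_j-C\epsilon$. Finally, $(\log q)'\ge2\tau$ on $(0,1]$, which proves (b). $\square$

### C.3 Policy evaluation (Theorem 6(a))

The function $v$ is $\tau$-slow. Let $\theta$ be its coefficient vector from Lemma B.2. At the $i$-th sampling time $s_i$, write $\phi_i=\varphi(A_{s_i})$ and write the return as $v(X_{s_i})+\xi_i$. Put $b_i=(v(X_{s_i})-\theta^\top\phi_i)\mathbf 1\{A_{s_i}\ne0\}$.

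By Lemma A.3(b), the empirical frequency of each $a\in\mathcal A$ is at least $0.98\mu_a\ge\nu_a/3$. Hence $m^{-1}\sum_i\phi_i\phi_i^\top\succeq I/3$. Least squares is an orthogonal projection in the empirical norm, so
$$\|\hat\theta-\theta\|^2\le\frac6m\sum_ib_i^2+18\Big\|\frac1m\sum_i\phi_i\xi_i\Big\|^2.$$

Condition on the first three quarters. Lemma A.1 gives $\mathbb Eb_i^2\le M\mathcal R_v(\theta^\top\varphi)$ and $\mathbb E\|\phi_i\|^2\le2Md$. Also $|\xi_i|\le1$, and $\xi_i$ has mean zero given the trajectory up to $s_i$. Terms with $|s_i-s_j|\ge\tau$ are thus orthogonal. The last squared norm has expectation at most
$$CMd(1+\tau/w)/m\le CM^2\tau/n.$$

Finally, $\mathcal R_v(\hat\theta^\top\varphi)\le2\mathcal R_v(\theta^\top\varphi)+4\|\hat\theta-\theta\|^2$. Lemma B.2 and (B.3) complete the proof. $\square$

## D Proof of Lower Bounds

A trajectory from $\mathcal C(p,\tau)$ can be written as $(I_t,s_t\sigma_{I_t})$. The indices $I_t$ are independent and uniform. The signs $s_t$ form an independent stationary chain that flips with probability $(1-\lambda)/2$.

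### D.1 Relaxation time (Theorem 5)

Let $\mathcal L_\sigma$ be the likelihood ratio with respect to the independent uniform law $\mathbb P_0$. For two sign vectors, put $\omega=(2/p)\sum_i\sigma_i\sigma_i'$. Under $\mathbb P_0$, the two meta-states assigned to $X_t$ have joint law $(1+\omega ss')/4$. Therefore
$$\mathbb E_0\mathcal L_\sigma\mathcal L_{\sigma'}=\mathbb E\prod_{t=0}^n(1+\omega\xi_t),$$
where $\xi$ is the product of two independent sign chains. It is itself a sign chain, with one-step correlation $\lambda^2$.

Odd moments of $\xi$ vanish. For $t_1<\cdots<t_{2j}$,
$$\mathbb E\,\xi_{t_1}\cdots\xi_{t_{2j}}=\prod_{i\le j}\lambda^{2(t_{2i}-t_{2i-1})}.$$
Choose the times $t_1,t_3,\ldots$ and sum over the gaps. Since $\lambda^2/(1-\lambda^2)\le\tau$, this gives
$$\mathbb E_0\mathcal L_\sigma\mathcal L_{\sigma'}\le\sum_j\frac{(\omega^2(n+1)\tau)^j}{j!}=e^{\omega^2(n+1)\tau}.$$

For independent uniform $\sigma,\sigma'$, the overlap $\omega$ is sub-Gaussian with variance parameter $2/p$. The mixture over $\sigma$ thus satisfies
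$$1+\chi^2\le\big(1-4(n+1)\tau/p\big)^{-1/2}\le1.021.$$
Its total variation distance from $\mathbb P_0$ is at most $\frac12\sqrt{\chi^2}<0.08$. The mixtures with relaxation times $\tau$ and $2\tau$ are then within $0.16$ of each other. The estimator would distinguish them, so $n+1>p/(100\tau)$.

Now fix $\sigma$ and compare the relaxation times $\tau$ and $(1+3\epsilon)\tau$. The estimator would distinguish these as well. The flip probabilities are $\eta=1/(2\tau)$ and $\eta'=\eta/(1+3\epsilon)$. The Kullback–Leibler divergence between the trajectory laws is at most
$$\frac{n(\eta-\eta')^2}{\eta(1-\eta)}\le\frac{9n\epsilon^2}\tau.\tag{D.1}$$
If $n\le\tau/(50\epsilon^2)$, Pinsker's inequality bounds their total variation distance by $0.3$, a contradiction. The two bounds give the theorem. $\square$

### D.2 Policy evaluation (Theorem 6(b))

Give a state with meta-state $s$ the reward $(1+s)/2$. Its value is $(1+\gamma s)/2$, where $\gamma=\tau^{-1}\sum_{t=1}^\tau\lambda^t\ge0.3$.

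*The term $p/(n\tau)$.* Take $\lambda=1-1/\tau$ and $\sigma$ uniform. Put $\eta=1/(2\tau)$ and $b=\lfloor\min\{\tau/2,p/(16n)\}\rfloor\ge1$.

Let $\mathcal H$ be the event that the risk is at most $\varepsilon$. It depends only on $\sigma$ and the training data. Let $\Xi$ be the squared prediction error multiplied by $\mathbf 1_{\mathcal H}$, so that $\mathbb E\Xi\le\varepsilon$.

Let $E$ be the event that each of the last $b$ indices of $Y$ occurs nowhere else in the observations, and that the sign of $Y$ does not flip in its last $b$ steps. Then $\mathbb P(E)\ge1-4bn/p-b\eta\ge1/2$.

For $1\le j\le b$, let $\Phi_j$ negate the last $j$ hidden signs of $Y$, together with $\sigma$ at the corresponding indices. On $E$, this map has three properties.

- It preserves all observations and changes the target by $\gamma$.
- It is injective and multiplies probabilities by $\eta/(1-\eta)$.
- The events $E,\Phi_1E,\ldots,\Phi_bE$ are disjoint.

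Since $b\eta\le1$, it follows that
$$\mathbb E\Xi\ge\eta\sum_{j=1}^b\mathbb E[\Xi+\Xi\circ\Phi_j;E]\ge\frac{\eta\gamma^2}2\sum_{j=1}^b\mathbb P\big(E\cap\mathcal H\cap\Phi_j^{-1}\mathcal H\big).$$
On $E$, negating only those entries of $\sigma$ preserves the measure and the training data. Hence $\mathbb P(E\setminus\Phi_j^{-1}\mathcal H)=\mathbb P(E\setminus\mathcal H)\le0.1$. Each probability in the sum is at least $0.3$, so $\varepsilon\ge c\min\{1,p/(n\tau)\}$.

*The term $\tau/n$.* Use the two chains in (D.1), with $\epsilon^2=\tau/(50n)$. Their values of $\lambda$ differ by at least $\epsilon/\tau$, and $d\gamma/d\lambda\ge\tau/(2e)$ between them. Their value functions therefore differ by at least $c\epsilon$ at every state.

The two training laws are within total variation $0.3$, so some training sample gives risk at most $\varepsilon$ under both chains. The two laws of $Y_{-n+1},\ldots,Y_0$ are also within $0.3$. The sum of the two risks is thus at least $c\epsilon^2$, and $\varepsilon\ge c\tau/n$. $\square$

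## E Technical Proofs

*Proof of Lemma A.1.* The conditional law has density $\kappa_\ell(X_t,X_{t+\ell})\le M$ with respect to the stationary law. $\square$

*Proof of Lemma A.2.* The claim is trivial for $u>\tau$. Otherwise write $f(Y_s)-f(Y_0)$ as a drift plus the martingale
$$\mathsf M_s=\sum_{i<s}\big(f(Y_{i+1})-Pf(Y_i)\big).$$
The drift changes by at most $u/\tau$ in total. By stationarity, each martingale increment has second moment $\mathbb E_\pi(\|f\|^2-\|Pf\|^2)\le2/\tau$. Doob's inequality gives $\mathbb E\max_s\|\mathsf M_s\|^2\le8u/\tau$. The squared diameter is at most $8\max_s\|\mathsf M_s\|^2+2u^2/\tau^2$. $\square$

*Proof of Lemma A.3(a).* The identity holds with $\bar\kappa=\frac1{m'}\sum_i\kappa_{w+1}(X_{o_i},\cdot)$. Put $u=\frac1{m'}\sum_i\kappa_\ell(X_{o_i},\cdot)-1$. Then
$$\bar\kappa(y)-1=\langle u,\kappa_{w+1-\ell}(\cdot,y)\rangle_\pi.$$
Since $w\ge2\ell$, the second function has mean $1$ and is at most $M$. Thus $\zeta^2\le M\|u\|_\pi^2$.

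The kernel $\Upsilon(x,x')=\langle\kappa_\ell(x,\cdot),\kappa_\ell(x',\cdot)\rangle_\pi$ takes values in $[0,M]$ and has $\pi$-mean $1$ in each variable. Therefore
$$\mathbb E\|u\|_\pi^2=\frac1{m'^2}\sum_{i,j}\mathbb E\big[\Upsilon(X_{o_i},X_{o_j})-1\big]\le\frac M{m'}\Big(1+2\sum_{j\ge1}\Delta(jb)\Big).$$
Now apply (A.1). $\square$

*Proof of Lemma A.3(b).* For a frame with pair $(a,a')$, put $H=D^{-1/2}e_ae_{a'}^\top D^{-1/2}$, or $H=0$ if either label is $0$. The hypothesis gives
$$\|H\|\le2/\rho,\qquad\|\mathbb E_YH\|\le1,\qquad\mathbb E_YHH^\top\preceq\frac2\rho I,\qquad\mathbb E_YH^\top H\preceq\frac2\rho I.$$

By part (a) and (A.2), $\zeta\le0.01$ with probability at least $0.9995$. Since $H$ is entrywise nonnegative, the average of the conditional means is then within $0.01$ of $\mathbb E_YH$ in operator norm. On the same event, part (a) applied to $HH^\top$ and $H^\top H$ bounds both predictable quadratic variations of the martingale remainder by $4m/\rho$.

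We use the matrix Freedman inequality [22]. For a $k\times k$ matrix martingale starting at zero with increments of norm at most $R_0$, the probability that its norm reaches $z$ while both predictable quadratic variations have norm at most $V_0$ is at most
$$2k\exp\Big(-\frac{z^2/2}{V_0+R_0z/3}\Big).$$
Take $R_0=4/\rho$, $V_0=4m/\rho$ and $z=0.01m$. The bound is at most $2k\exp(-10^{-4}m\rho/12)$. By (2) and (A.2), $m\rho\ge C_1\log n/1024$. For large $C_1$, the bound is below $0.0005$. $\square$
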